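# Quantum sample complexity of the hidden subgroup problem for every group and every candidate family

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the hidden subgroup problem (HSP) consists of a finite group $G$ and a family $\mathcal H$ of candidate subgroups. Its quantum sample complexity $Q$ is the number of coset states needed to identify the hidden subgroup. The general upper and lower bounds of Hayashi, Kawachi and Kobayashi can each miss $Q$ by a factor of order $\log|\mathcal H|$. We prove the following, with no assumption on $G$ or $\mathcal H$.

i) We determine $Q$ up to a factor $O(\log\log|\mathcal H|)$. The answer is an algebraic invariant $\mathsf d(\mathcal H)$, defined by the dimensions of spans of coset indicator functions. We show that $\mathsf d-1\le Q\le O\big(\mathsf d\log(2+\log|\mathcal H|/\mathsf d)\big)$, and that the logarithmic factor cannot be removed.

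ii) A hidden subgroup of index at most $N$ can be identified from $\log_2N+7$ coset states, however large $G$ is. This is optimal up to the additive constant.

iii) If the classical randomized query complexity is $R$, then $Q\le2\log_2R+9$. So the quantum advantage in samples is exponential on every instance, and Simon's problem has the smallest exponent possible.

## 1 Introduction

### 1.1 Background

**Hidden subgroup problem.** A function on a group $G$ hides a subgroup $H$ if its level sets are the left cosets of $H$. Recovering $H$ is the task behind the algorithms of Simon [11] and Shor. The standard quantum approach prepares *coset states*, which are uniform superpositions over random cosets of $H$, and measures them. The number of coset states needed is a basic measure of the difficulty of an instance.

**Quantum sample complexity.** Ettinger, Høyer and Knill [4] showed that $4\log|G|+2$ coset states always suffice. Sharp results are known for certain semidirect products [2], and optimal measurements are known for families of conjugate subgroups [10]. For a general family, Hayashi, Kawachi and Kobayashi [7] gave the bounds

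$$
\Omega\left(\frac{\log|\mathcal H|}{\log\max_H|H|}\right)\qquad\text{and}\qquad O\left(\frac{\log|\mathcal H|}{\log\min_{H\ne K}[H:H\cap K]}\right).
$$

See [13] for a recent proof of the upper bound. The two bounds agree when all candidates have the same prime order, but either can be far off in general. Two coset states identify a subgroup of index two in $\mathbb Z_2^n$, while the upper bound is $O(n)$. Multiplying $G$ and every candidate by a large direct factor leaves the problem unchanged and makes the lower bound vacuous.

For normal subgroups, weak Fourier sampling [6] gives a bound logarithmic in the index $[G:H]$. Liu, Carrasco, Eisert and Bellante [8] recently proved optimal bounds of this kind for the abelian state version of HSP. Weak Fourier sampling cannot distinguish conjugate subgroups, so these arguments do not cover the general case.

**Classical sample and query complexity.** Ye and Li [12] studied the classical sample complexity as a function of the pair $(G,\mathcal H)$. In the generalized Simon's problem (GSP), the candidates are the subgroups of order $p^r$ in $\mathbb Z_p^n$, where $1\le r<n$. They showed that it needs $\Theta(\max\{r,\sqrt{rp^{n-r}}\})$ uniform examples. Canonne, Chen and Mestre [3] extended the lower bound to adaptive queries.

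**Motivation.** Ye and Li sought a characterization valid for every pair $(G,\mathcal H)$, with the aim of understanding the gap between quantum and classical sampling, particularly for non-abelian groups. On the quantum side, their comparison rests on the bounds of [7]. This leaves three questions. Which property of $(G,\mathcal H)$ determines the quantum sample complexity? For GSP it is the logarithm of the index; is that an upper bound in every group? Can the quantum advantage be smaller than it is for Simon's problem?

### 1.2 Problem statement and our results

Logarithms have base two unless a base is shown.

**Definition 1 (HSP).**

- **Given:** a finite group $G$, a family $\mathcal H$ of at least two subgroups, and an unknown function $f$ from $G$ to a finite set of labels.
- **Promise:** for some $H\in\mathcal H$, we have $f(x)=f(y)$ exactly when $xH=yH$.
- **Problem:** identify $H$.

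A *quantum example* is the state $|G|^{-1/2}\sum_x|x\rangle|f(x)\rangle$. Discarding its second register leaves the *coset state* $\rho_H$. Let $Q$ and $Q_{\rm ex}$ be the least numbers of coset states and of quantum examples that solve HSP with error at most $1/3$. Let $C$ and $R$ be the corresponding numbers of classical uniform examples and of classical adaptive queries. All four are worst-case over $f$ and its label set. Clearly $Q_{\rm ex}\le Q$ and $R\le C$. Running time is unrestricted throughout.

Let $V_H\subseteq\mathbb C^G$ be the space of functions constant on the left cosets of $H$. Its dimension is $[G:H]$.

**Definition 2 (Span exponent).** For a nonempty family $\mathcal F$ of subgroups, put

$$
\gamma(\mathcal F)=\frac{\dim\sum_{H\in\mathcal F}V_H}{\min_{H\in\mathcal F}\dim V_H}.
$$

The *span exponent* $\mathsf d=\mathsf d(\mathcal H)$ is the least real $d\ge1$ such that $|\mathcal F|\le\gamma(\mathcal F)^d$ for every nonempty $\mathcal F\subseteq\mathcal H$.

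The numerator is the rank of the $G\times G$ matrix whose $(x,y)$ entry counts the $H\in\mathcal F$ with $xH=yH$. For abelian $G$, it is the number of characters that are trivial on some member of $\mathcal F$.

A large family with a small span is hard to identify, by dimension counting. Our main theorem says that this is essentially the only source of hardness.

**Theorem 3.** *There is an absolute constant $c$ such that, for every $(G,\mathcal H)$,*

$$
\mathsf d-1\ \le\ Q\ \le\ c\,\mathsf d\,\log\left(2+\frac{\log|\mathcal H|}{\mathsf d}\right).
$$

*There are arbitrarily large families with $\mathsf d\le2$ and $Q>\log\log|\mathcal H|$.*

Since $\log|\mathcal H|\le\log^2|G|$, this determines $Q$ within a factor logarithmic in the bit length of a group element. The second theorem gives the worst case for a given index, up to an additive constant.

**Theorem 4.** *Let $p$ be the smallest prime dividing $|G|$, and let $k\ge3$. There is a measurement on $k$ coset states, depending only on $G$ and $k$, that identifies every subgroup $H\le G$ with error at most*

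$$
9\,([G:H]-1)\,p^{1-k}.
$$

*In particular, if all candidates have index at most $N$, then $Q\le\log_pN+7$. For GSP, where $N=p^{n-r}$, we have $Q\ge\log_pN$.*

The characterization also holds for the quantum examples of [12].

**Corollary 5.** *For every $(G,\mathcal H)$, we have $\mathsf d-18\le Q_{\rm ex}\le Q$.*

Finally, a short simulation argument answers the third question.

**Theorem 6.** *For every $(G,\mathcal H)$, we have $C\ge R\ge2^{(Q-9)/2}$. For Simon's problem, $C=O(2^{Q/2})$.*

| | Earlier bounds | This paper |
|---|---|---|
| Arbitrary $(G,\mathcal H)$ | can be off by a factor $\Theta(\log\lvert\mathcal H\rvert)$ [7] | within a factor $O(\log\log\lvert\mathcal H\rvert)$ |
| Index at most $N$, arbitrary $G$ | $4\log\lvert G\rvert+2$ [4] | $\log N+7$ |
| Quantum versus classical | exponential gap for particular families [11, 12] | $R\ge2^{(Q-9)/2}$ for all families |

*Table 1. General bounds on the quantum sample complexity of HSP.*

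The upper bound in Theorem 3 has two parts. We first design an algorithm assisted by a helper who knows $H$ and suggests a random candidate $Z$ close to it. Fourier sampling over $Z$ then reduces the number of candidates to its square root. We then remove the helper. Its suggestions change slowly with $H$, so one can test a candidate $K$ by imitating the helper for $K$, and the false acceptance probabilities have a small sum.

The suggestions follow the exponential mechanism of McSherry and Talwar [9]. A different connection between differential privacy and quantum measurement appears in [1]. Our lower bound is the dimension count of [7], applied to subfamilies. Theorems 4 and 6 use the subgroup test of [4].

### 1.3 Organization

Section 2 fixes notation. Section 3 proves Theorem 3, and Section 4 proves Theorem 4. Section 5 proves Corollary 5 and Theorem 6. Section 6 concludes.

## 2 Preliminary

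**Coset states.** The group $G$ acts unitarily on $\mathbb C^G$ by $(U_gu)(x)=u(xg)$. The orthogonal projector onto $V_K$ is $P_K=|K|^{-1}\sum_{g\in K}U_g$, and $\rho_H=P_H/[G:H]$. The trace $\operatorname{Tr}(\rho_HU_g)$ is $1$ for $g\in H$ and $0$ otherwise. Hence

$$
\operatorname{Tr}\big(P_K^{\otimes k}\rho_H^{\otimes k}\big)=[K:K\cap H]^{-k}.\tag{1}
$$

So the test $P_K^{\otimes k}$ always accepts if $K\le H$, and otherwise accepts with probability at most $2^{-k}$.

**Distance between subgroups.** Put $D(H,K)=[H:H\cap K]\,[K:H\cap K]$. For any three subgroups,

$$
[H:H\cap Z]\le[H:H\cap K]\,[H\cap K:H\cap K\cap Z]\le[H:H\cap K]\,[K:K\cap Z].
$$

Therefore

$$
D(H,Z)\le D(H,K)\,D(K,Z).\tag{2}
$$

**Fourier sampling over a subgroup.** Let $Z\le G$. For an irreducible representation $\pi$ of $Z$, let $d_\pi$ be its degree and $\chi_\pi$ its character. *Fourier sampling over $Z$* is the projective measurement with projectors $\frac{d_\pi}{|Z|}\sum_{z\in Z}\overline{\chi_\pi(z)}\,U_z$. On $\rho_K$ it returns $\pi$ with probability

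$$
\nu_K(\pi)=\frac{d_\pi}{|Z|}\sum_{z\in K\cap Z}\overline{\chi_\pi(z)}=\frac{d_\pi m_\pi}{[Z:K\cap Z]},\tag{3}
$$

where $m_\pi$ is the dimension of the space of $(K\cap Z)$-fixed vectors in $\pi$. These probabilities sum to one, so the degrees of the possible outcomes sum to at most $[Z:K\cap Z]$. Thus

$$
\sum_{\pi:\ \nu_K(\pi)>0}d_\pi^2\le[Z:K\cap Z]^2.\tag{4}
$$

**Sequential measurements.** We use the quantum union bound.

**Lemma 7 (Gao [5, Corollary 1]).** *For orthogonal projectors $A_1,\dots,A_m$ and a positive semidefinite operator $\tau$,*

$$
\operatorname{Tr}(A_m\cdots A_1\,\tau\,A_1\cdots A_m)\ge\operatorname{Tr}\tau-4\sum_i\operatorname{Tr}\big((I-A_i)\tau\big).
$$

Any two-outcome measurement can be made projective by giving it its own ancilla. So the lemma also applies to general tests implemented in this way.

## 3 General Bounds for HSP

### 3.1 Lower bound

**Lemma 8.** *If a measurement on $k$ coset states identifies each $H\in\mathcal F$ with probability at least $s$, then $s|\mathcal F|\le\gamma(\mathcal F)^k$. Moreover, $\gamma(\mathcal F)\ge3/2$ whenever $|\mathcal F|\ge2$.*

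*Proof.* Let $P$ project onto $\sum_{H\in\mathcal F}V_H$, and let $N_0$ be the smallest index in $\mathcal F$. Then $\rho_H^{\otimes k}\le P^{\otimes k}/N_0^k$ for every $H\in\mathcal F$. If $E_H$ are the measurement operators, then

$$
s|\mathcal F|\le\sum_{H\in\mathcal F}\operatorname{Tr}\big(E_H\rho_H^{\otimes k}\big)\le\frac{\operatorname{Tr}P^{\otimes k}}{N_0^k}=\gamma(\mathcal F)^k.
$$

For the second statement, take distinct $H,K\in\mathcal F$ with $|K|\le|H|$. The group $\langle H,K\rangle$ properly contains $K$, so $V_H\cap V_K=V_{\langle H,K\rangle}$ has dimension at most $[G:K]/2$. Thus $\dim(V_H+V_K)\ge[G:H]+[G:K]/2\ge3N_0/2$. ∎

Taking $s=2/3$ gives $|\mathcal F|\le\gamma(\mathcal F)^{Q+1}$ for every nonempty $\mathcal F\subseteq\mathcal H$. Hence $Q\ge\mathsf d-1$.

### 3.2 Upper bound

Put

$$
d=\lceil\mathsf d\rceil,\qquad\theta=28d,\qquad\ell=\left\lceil\log\left(2+\frac{\log|\mathcal H|}{d}\right)\right\rceil.
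$$

**Theorem 9 (Upper bound).** *$Q\le14400\,d\ell+5$.*

We first allow the algorithm to consult a *helper for $H$*. The helper answers yes/no *questions* about $H$. Given a nonempty list $\mathcal L\subseteq\mathcal H$, it also supplies a *hint*, which is a random $Z\in\mathcal L$ with distribution

$$
q_H(Z\mid\mathcal L)=\frac{D(H,Z)^{-\theta}}{\sum_{Y\in\mathcal L}D(H,Y)^{-\theta}}.\tag{5}
$$

Two terms are defined relative to the algorithm's current subgroup $Z$, family $\mathcal F$ and number $t$:

- An irreducible representation $\pi$ of $Z$ is *popular* if $\nu_K(\pi)>0$ for at least $|\mathcal F|/t$ members $K$ of $\mathcal F$.
- A member $K$ of $\mathcal F$ is *heavy* if the popular representations have total $\nu_K$-probability greater than $1/2$.

**Algorithm 1 (Identification with a helper).**

1. Set $\mathcal L=\mathcal H$.
2. While $|\mathcal L|>2^{14d}$, set $t=|\mathcal L|^{1/(14d)}$ and perform the following *round*.
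   - (a) Request a hint $Z$ from $\mathcal L$, and ask whether $D(H,Z)\le t$. Repeat until the answer is yes.
   - (b) Set $\mathcal F=\{K\in\mathcal L:D(K,Z)\le t\}$.
   - (c) Ask whether $H$ is a heavy member of $\mathcal F$. If not, Fourier sample a fresh coset state over $Z$ to obtain $\pi$, delete from $\mathcal F$ every $K$ with $\nu_K(\pi)=0$, and repeat this step.
   - (d) Replace $\mathcal L$ by the set of heavy members of $\mathcal F$.
3. Ask $14d$ questions to learn the position of $H$ in $\mathcal L$, and output the subgroup in that position.

Later we will run the algorithm with a helper that does not match the coset states. We therefore let it stop without output if a list becomes empty or the final position is invalid. A helper whose subgroup is not in $\mathcal L$ answers no throughout Step 3.

#### 3.2.1 Correctness Analysis

When both the helper and the states belong to $H$, the lists always contain $H$. So the output is correct if the algorithm terminates. The next lemma shows that every round makes progress. It is the only place where the span exponent is used.

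**Lemma 10.** *At any time in Step 2(c), at most $t^{7d}=|\mathcal L|^{1/2}$ members of $\mathcal F$ are heavy.*

*Proof.* Let $A$ be the set of popular representations. Each $K\in\mathcal F$ has $[Z:K\cap Z]\le t$, so (4) gives

$$
\frac{|\mathcal F|}{t}\sum_{\pi\in A}d_\pi^2\le\sum_{K\in\mathcal F}\ \sum_{\pi:\ \nu_K(\pi)>0}d_\pi^2\le|\mathcal F|\,t^2.
$$

Let $I_A\subseteq\mathbb C^Z$ be the sum of the isotypic components of the representations in $A$, under right translation. Then $\dim I_A=\sum_{\pi\in A}d_\pi^2\le t^3$. Let $J$ be the span of the pointwise products $uv$ with $u,v\in I_A$. Then $\dim J\le t^6$.

Fix representatives $x_1,\dots,x_{[G:Z]}$ of the left cosets of $Z$. Suppose $K$ is heavy and $u\in V_K$. Each function $z\mapsto u(x_iz)$ is constant on the left cosets of $K\cap Z$, so it lies in $J$ by Claim 11 below. Hence the spaces $V_K$, for all heavy $K$, lie in one space of dimension at most $[G:Z]\,t^6$.

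Each $K\in\mathcal F$ also has $|K|\le t|Z|$, so $\dim V_K\ge[G:Z]/t$. If the family $\mathcal S$ of heavy members is nonempty, it follows that $\gamma(\mathcal S)\le t^7$. Definition 2 now gives $|\mathcal S|\le t^{7d}$. ∎

The claim is a linear analogue of the fact that a subset $A$ containing more than half of a finite abelian group satisfies $A+A=$ the whole group.

**Claim 11.** *If $\nu_K(A)>1/2$, then $J$ contains every function on $Z$ that is constant on the left cosets of $K\cap Z$.*

*Proof.* Identify these functions with $\mathbb C^\Omega$, where $\Omega=Z/(K\cap Z)$, and put $X=\mathbb C^\Omega\cap I_A$. By (3),

$$
\dim X=\sum_{\pi\in A}d_\pi m_\pi=\nu_K(A)\,|\Omega|>|\Omega|/2.
$$

Left and right translations commute, so $X$ is invariant under the left action of $Z$. The same is then true of

$$
X^\circ=\Big\{w\in\mathbb C^\Omega:\ \sum_{\omega\in\Omega}w(\omega)u(\omega)v(\omega)=0\ \text{ for all }u,v\in X\Big\}.
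$$

Suppose $X^\circ\ne0$. Since $Z$ is transitive on $\Omega$, no point is a common zero of $X^\circ$. A complex vector space is not a finite union of proper subspaces, so some $w\in X^\circ$ vanishes nowhere.

The bilinear form $(u,v)\mapsto\sum_\omega w(\omega)u(\omega)v(\omega)$ on $\mathbb C^\Omega$ is then nondegenerate, and it vanishes on $X\times X$. This forces $\dim X\le|\Omega|/2$, a contradiction. Hence $X^\circ=0$, which means that the products of pairs of elements of $X$ span $\mathbb C^\Omega$. ∎

#### 3.2.2 Complexity Analysis

Define the *cost* of a run by charging $1$ for each coset state, $1$ for each question, and $4\theta$ for each hint. In this subsection both the helper and the states belong to $H$.

**Rounds.** By Lemma 10, each round at least halves $\log|\mathcal L|$. So there are at most $\ell$ rounds.

**Hints.** Since $H\in\mathcal L$, the denominator in (5) is at least $1$. A hint therefore has $D(H,Z)>t$ with probability at most $|\mathcal L|\,t^{-\theta}=1/|\mathcal L|\le1/2$. The expected total number of hints is at most $2\ell$.

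**Coset states.** A state is measured only when $H$ is not heavy. The outcome is then unpopular with conditional probability at least $1/2$. An unpopular outcome shrinks $\mathcal F$ by a factor greater than $t$. Since $1\le|\mathcal F|\le t^{14d}$ throughout the round, this happens fewer than $14d$ times in it. The expected total number of coset states is therefore at most $28d\ell$.

**Questions.** There is one question per hint, one per coset state, one more per round, and $14d$ in Step 3. Their expected number is at most $2\ell+28d\ell+\ell+14d\le45d\ell$.

The expected cost is thus at most $224d\ell+28d\ell+45d\ell<300d\ell$. Put $T=7200\,d\ell$, and stop the algorithm without output before any operation that would take its cost above $T$. By Markov's inequality, this truncated algorithm outputs $H$ with probability at least $23/24$.

#### 3.2.3 Removing the Helper

*Proof of Theorem 9.* For each $K\in\mathcal H$, define a two-outcome test on $2T+5$ coset states.

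> **Test $K$.** Run the truncated algorithm on the first $T$ states, simulating the helper for $K$. Measure $P_K^{\otimes(T+5)}$ on the remaining states. Accept if the algorithm outputs $K$ and this measurement accepts.

The test requires no knowledge of the hidden subgroup $H$. Let $a_K$ be its acceptance probability on $\rho_H^{\otimes(2T+5)}$. By Section 3.2.2 and (1), $a_H\ge23/24$. We will show that

$$
\sum_{K\ne H,\ |K|\ge|H|}a_K\le\frac1{32}.\tag{6}
$$

Consider a *reference run* of the truncated algorithm. In it the states are copies of $\rho_H$, the hints are drawn from $q_H$, and the questions are answered by fair coins. Let $b_K$ be the probability that it outputs $K$. The reference run does not depend on $K$, so $\sum_Kb_K\le1$.

Fix $K\ne H$ with $|K|\ge|H|$, and put $m=[K:K\cap H]$. Then $m\ge2$ and $D(H,K)\le m^2$. Applying (2) to the numerator and denominator of (5) gives, for every nonempty list $\mathcal L$ and every $Z\in\mathcal L$,

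$$
q_K(Z\mid\mathcal L)\le D(H,K)^{2\theta}\,q_H(Z\mid\mathcal L)\le m^{4\theta}\,q_H(Z\mid\mathcal L).
$$

A *transcript* records the hints, answers and measurement outcomes of a run. It determines every action of the algorithm, including the output. We compare the probability of a transcript in Test $K$ with its probability in the reference run, one entry at a time.

- A measurement outcome has the same conditional probability in both, since it comes from a fresh copy of $\rho_H$.
- An answer is at most $2\le m$ times as likely in Test $K$.
- A hint is at most $m^{4\theta}$ times as likely in Test $K$.

The cost is at most $T$, so the whole transcript is at most $m^T$ times as likely. The first part of Test $K$ therefore outputs $K$ with probability at most $m^Tb_K$. The second part acts on independent states, so (1) gives

$$
a_K\le m^T\,b_K\,m^{-(T+5)}\le b_K/32.
$$

Summing over $K$ proves (6).

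Now order $\mathcal H$ by nonincreasing subgroup order. Apply projective implementations of the tests, in this order, to the same $2T+5$ registers. Output the first $K$ whose test accepts. By Lemma 7 and (6), all tests before that of $H$ reject and the test of $H$ accepts, except with probability at most $4(1/24+1/32)<1/3$. ∎

### 3.3 The logarithmic factor is needed

Let $A_0,A_1$ be distinct subgroups of order two in $\mathbb Z_2^2$. Take $G=(\mathbb Z_2^2)^n$, with candidates $H_u=A_{u_1}\times\dots\times A_{u_n}$ for $u\in\{0,1\}^n$.

In coordinate $i$, a character trivial on $H_u$ is either trivial or has kernel $A_{u_i}$. These characters thus correspond to the pairs $(S,u|_S)$ with $S\subseteq[n]$. They form a basis of $V_{H_u}$, and $\rho_{H_u}$ is their uniform mixture.

For a nonempty $\mathcal F\subseteq\{0,1\}^n$, let $\mathcal F_S$ be its projection onto the coordinates in $S$. We have $|\mathcal F_S|\,|\mathcal F_{[n]\setminus S}|\ge|\mathcal F|$. Pairing each set with its complement gives

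$$
\gamma(\mathcal F)=2^{-n}\sum_S|\mathcal F_S|\ge|\mathcal F|^{1/2}.
$$

So $\mathsf d\le2$.

The states are all diagonal in the character basis, so measuring in that basis loses nothing. After $k$ samples, each coordinate of $u$ is unseen with probability $2^{-k}$, independently. For uniform $u$, the optimal success probability is therefore $(1-2^{-k-1})^n$. If $k\le\log n$, this is at most $e^{-1/2}<2/3$. Hence $Q>\log n=\log\log|\mathcal H|$. This completes the proof of Theorem 3.

## 4 Optimal Bounds in Terms of the Index

### 4.1 Lower bound

For GSP we have $|\mathcal H|\ge p^{r(n-r)}$ and $\gamma(\mathcal H)\le p^r$. By Lemma 8, fewer than $n-r$ coset states give success probability at most $p^{-r}\le1/2$. So $Q\ge n-r=\log_pN$, as the count in [7] also shows.

### 4.2 Upper bound

The algorithm of [4] tests the cyclic subgroups of $G$ one after another. We change it in two ways. The elements arrive in random order, and each test includes all the elements accepted so far.

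**Algorithm 2 (Identification of an arbitrary subgroup).**

1. Take $k$ coset states, choose a uniformly random ordering of $G$, and set $K=\{1\}$.
2. For each $g$ in this order, measure $\{P_{\langle K,g\rangle}^{\otimes k},\ I-P_{\langle K,g\rangle}^{\otimes k}\}$ on the same $k$ registers. On the first outcome, replace $K$ by $\langle K,g\rangle$.
3. Output $K$.

The algorithm makes $|G|$ measurements. We show that, after a small part of the state is set aside, only $O([G:H])$ of them of each error size can fail, in expectation.

*Proof of Theorem 4.* Write $N=[G:H]$, and first fix the ordering. Let $M_g$ be the subgroup generated by $g$ and the elements of $H$ that precede $g$. If all earlier outcomes were correct, the test at $g$ is $P_{M_g}^{\otimes k}$. It should accept exactly when $g\in H$. If all outcomes are correct, the output is $H$.

Let

$$
W=\sum_{g\notin H}V_{\langle H,g\rangle}^{\otimes k}\subseteq V_H^{\otimes k}.
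$$

The group $\langle H,g\rangle$ depends only on the coset $gH$, and its index in $G$ is at most $N/p$. So $\dim W\le(N-1)(N/p)^k$. Let $\tau$ be $N^{-k}$ times the projector onto $V_H^{\otimes k}\cap W^\perp$. Then

$$
0\le\tau\le\rho_H^{\otimes k},\qquad\operatorname{Tr}\tau\ge1-(N-1)p^{-k}.
$$

Apply Lemma 7 to $\tau$ and the projectors of the correct outcomes. The tests with $g\in H$ contribute nothing, so

$$
\Pr[\text{error}]\le(N-1)p^{-k}+4\sum_{g\notin H}\operatorname{Tr}\big(P_{M_g}^{\otimes k}\tau\big).\tag{7}
$$

For $g\notin H$, consider the product set $O_g=M_gH$. It consists of $m_g=[M_g:M_g\cap H]\ge p$ left cosets of $H$. Call a set $O$ *closed* if $HO=O$.

If $O_g$ is closed, it is invariant under left multiplication by both $M_g$ and $H$. It contains $1$ and lies in $\langle H,g\rangle$, so it equals $\langle H,g\rangle$. The product $P_{M_g}P_H$ is the average of $U_x$ over $x\in O_g$, and hence equals $P_{\langle H,g\rangle}$. Therefore

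$$
P_{M_g}^{\otimes k}\tau=P_{M_g}^{\otimes k}P_H^{\otimes k}\tau=P_{\langle H,g\rangle}^{\otimes k}\tau=0.
$$

If $O_g$ is not closed, we use (1) to bound $\operatorname{Tr}(P_{M_g}^{\otimes k}\tau)$ by $m_g^{-k}$.

Now average (7) over the ordering. There are $(N-1)|H|$ elements outside $H$, so Claim 12 below gives

$$
\Pr[\text{error}]\le(N-1)\Big(p^{-k}+8\sum_{m\ge p}m^{-k}\Big).
$$

For $k\ge3$, the sum is at most $p^{-k}+p^{1-k}/(k-1)\le p^{1-k}$. The error is thus at most $9(N-1)p^{1-k}$.

If all candidates have index at most $N$, then $k=\lceil\log_p(27N)\rceil+1$ gives error at most $1/3$. This choice satisfies $3\le k\le\log_pN+7$, since some candidate is proper and so $N\ge p$. ∎

**Claim 12.** *Fix $g\notin H$ and an integer $m$. The probability that $O_g$ is not closed and $m_g=m$ is at most $2/(|H|+1)$.*

*Proof.* Let $h_1,\dots,h_{|H|}$ be the elements of $H$ in order of appearance. The number of them that precede $g$ is uniform on $\{0,\dots,|H|\}$ and independent of their relative order. Put

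$$
O^{(j)}=\langle g,h_1,\dots,h_j\rangle H.
$$

These sets increase with $j$. It suffices to show that the expected number of indices $j$ for which $O^{(j)}$ is not closed and has exactly $m$ cosets is at most two.

If $O^{(j)}$ is not closed, then $S=\{h\in H:hO^{(j)}=O^{(j)}\}$ is a proper subgroup of $H$ containing $h_1,\dots,h_j$. Given these elements, the next one lies in $S$ with probability $(|S|-j)/(|H|-j)\le1/2$. Otherwise $O^{(j+1)}$ is strictly larger than $O^{(j)}$, and the size of $O^{(j)}$ never recurs. The expected count is therefore at most $1+\frac12+\frac14+\dots=2$. ∎

## 5 Application

### 5.1 Quantum examples

*Proof of Corollary 5.* Let $k=Q_{\rm ex}\ge1$. We first show that $k$ coset states can imitate $k$ quantum examples whenever $N=[G:H]\ge100k^2$.

Let $f$ come from a uniformly random injection $\lambda$ of $G/H$ into a large label set $\Lambda$. The $k$ examples form the state

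$$
N^{-k/2}\sum_{\mathbf c\in(G/H)^k}|\mathbf c\rangle|\lambda(\mathbf c)\rangle,
$$

where $|\mathbf c\rangle$ is a tensor product of normalized coset indicators. The tuples with a repeated coset have total weight $\beta\le k^2/(2N)\le1/200$. Deleting them and normalizing changes the state by $\sqrt\beta$ in trace distance.

Average the resulting density matrix over $\lambda$. Suppose some coset occurs in $\mathbf c$ but not in $\mathbf c'$. Averaging first over the label of that coset shows that the $(\mathbf c,\mathbf c')$ term has trace norm at most $(|\Lambda|-N+1)^{-1/2}$. So, up to an error tending to zero as $|\Lambda|\to\infty$, only the terms in which $\mathbf c'$ is a permutation of $\mathbf c$ remain.

Given $k$ coset states, attach $k$ distinct uniformly random labels and symmetrize the $k$ pairs of registers. For each choice of distinct labels, this map is an isometry independent of $H$. When the sampled cosets are distinct, which has probability $1-\beta$, its average output is exactly the sum of the remaining terms. The simulation error is therefore at most $\sqrt\beta+\beta+o(1)$, which is below $1/6$ for large $\Lambda$. Hence one measurement on $k$ coset states identifies every candidate of index at least $100k^2$ with probability at least $1/2$.

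Now let $\mathcal F\subseteq\mathcal H$ have at least two members, and write $\gamma=\gamma(\mathcal F)\ge3/2$. Passing to a subfamily does not increase $\gamma$. By Lemma 8, at most $2\gamma^k$ members of $\mathcal F$ have index at least $100k^2$.

By Theorem 4, the other members can be identified from at most $\log(100k^2)+7\le k+14$ coset states. So Lemma 8 bounds their number by $\frac32\gamma^{k+14}$. Altogether $|\mathcal F|\le\frac72\gamma^{k+14}\le\gamma^{k+18}$, which gives $\mathsf d\le k+18$. ∎

### 5.2 The gap between quantum and classical algorithms

*Proof of Theorem 6.* Run an optimal classical query algorithm three times and take the majority. This uses at most $3R$ queries and has error at most $7/27$. The same error bound holds when the cosets receive uniformly random distinct labels.

We simulate this algorithm on $k$ coset states. When it queries $x$, we measure $P_{\langle y^{-1}x\rangle}^{\otimes k}$ for each earlier query $y$, to decide whether $xH=yH$. If a test accepts, we return the label of the corresponding $y$. Otherwise we return a uniformly random unused label.

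Fix the algorithm's coins and the sequence of fresh labels. The run in which every test is correct is then a fixed sequence of at most $9R^2/2$ projective tests. By (1), each has error at most $2^{-k}$ on the initial state. By Lemma 7, the simulation departs from this run with probability at most $18R^22^{-k}$.

For $k=\lceil2\log R\rceil+8$, this probability is below $2/27$, so the total error is at most $1/3$. Thus $Q\le2\log R+9$.

Simon's problem is GSP with $p=2$ and $r=1$. It has $Q\ge n-1$ by Section 4.1, and $C=O(2^{n/2})$ by the birthday bound. ∎

Together with Theorem 3, this gives the classical lower bound $C\ge R\ge2^{\mathsf d/2-5}$ for every instance.

## 6 Conclusion

The span exponent determines the quantum sample complexity of every hidden subgroup problem up to a doubly logarithmic factor, for both coset states and quantum examples. Among instances of a given index, Simon's problem needs the most coset states, up to an additive constant. It also has the smallest possible exponent of quantum advantage.

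Two questions remain. Section 3.3 shows that the factor in Theorem 3 is optimal for bounded $\mathsf d$, but we do not know the optimal factor when $\mathsf d$ grows. We also do not know whether a comparably simple invariant determines $Q$ up to a constant factor.
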